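\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\tr{\operatorname{tr}}
\def\poly{\operatorname{poly}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{^{\top}}

\begin{document}

\title{Subquadratic Randomized Approximations for Gaussian Kernel Systems and Matrix-based R\'enyi's Entropy of Every Order Above $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix-based R\'enyi's entropy measures information through the spectrum of an $n\times n$ kernel matrix. Stochastic trace estimation avoids the eigendecomposition, but each matrix-vector product still costs $n^2$ operations. Low-rank features do not remove this cost, since the entropy can depend on a constant fraction of the eigenvalues. This paper shows that quadratic time is unnecessary. For the Gaussian kernel on arbitrary points in $\R^d$, with arbitrary bandwidth, we approximate the entropy of any fixed order $\alpha\ge0.31$ to additive error $\epsilon$ in time $n^{1.63}\poly(d,1/\epsilon)$. The exponent of $n$ stays below $2$ for every $\alpha>1/4$. The same bounds hold for Hadamard products of low-rank kernels, and for joint entropy and mutual information. The main tool is an unbiased kernel matrix-vector product of cost $n^{1.63}$ whose error is relative in the geometry of the kernel matrix, whatever its condition number. We combine it with a multilevel solver that tolerates such errors. As a further consequence, Gaussian process regression and its log-determinant can be approximated in time $n^{1.63}\poly(d,1/\epsilon)$ at any constant noise level, with no assumption on the data.
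\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{atrix-based} R\'enyi's entropy \cite{giraldo} treats the eigenvalues of a normalized kernel matrix as a probability distribution. Hadamard products of kernel matrices then give joint entropy and mutual information \cite{yu}, and the exponential of the entropy of order one is the Vendi diversity score \cite{vendi}. These quantities need no density estimate, but they are expensive to compute.

Dong, Gong, Yu and Li \cite{dong} combined the Hutch++ trace estimator \cite{hutch} with polynomial approximation. Their running time is $n^2$ times the number of probe vectors times the polynomial degree, and they studied the optimality of the last two factors. Faster linear solvers reduce the overhead above $n^2$ \cite{musco}, and the recursive preconditioners of Derezi\'nski and Sidford \cite{ds} bring a wide range of spectral sums of dense matrices down to $\tilde O(n^2)$. The remaining factor $n^2$ is the cost of writing down the kernel matrix or multiplying by it once. The data, however, consist of only $nd$ numbers.

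The known ways to avoid this factor need assumptions. Random features, Nystr\"om sampling and tensor sketches \cite{rr,mm,ahle,song} write down an $n\times s$ matrix, where $s$ is at least the effective dimension. At the resolution that entropy requires, $s$ can be of order $n$. The fast Gauss transform \cite{fgt} is exponential in $d$. Methods based on density estimation or hashing treat nonnegative vectors and the top eigenvalue \cite{bimw,ssx}, or assume that the entries are bounded below \cite{bakshi} or have a small sum \cite{iksw}. Shah, Silwal and Xu \cite{ssx} identify products with general vectors as the obstacle to reaching the rest of the spectrum. At high accuracy, such kernel computations need nearly quadratic time under standard hypotheses \cite{bis,acss}.

We show that products with general vectors can be computed in subquadratic time with a kind of error that spectral computations tolerate. The contributions are the following.
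\begin{itemize}
\item For a Hadamard product $K$ of low-rank matrices, we combine sketches of dimension $m$ so that the error in $y\T Kx$ decays as $1/m$ rather than $1/\sqrt m$. Taking $m\approx\sqrt n$ gives a product with relative error in time $n^{1.63}$ (Theorem~\ref{th:prod}). Every Gaussian kernel matrix reduces to this case (Proposition~\ref{th:gauss}).
\item We solve regularized kernel systems using only these inexact products (Theorem~\ref{th:solve} and Corollary~\ref{th:gp}).
\item We approximate the entropy of every fixed order $\alpha>0$ in time
\[
n^{\max\{1.626,\;1/(2\alpha)\}+o(1)}\poly(d,1/\epsilon)
\]
(Theorem~\ref{th:main}). There is no assumption on the bandwidth, diameter, sparsity, rank or condition number.
\end{itemize}
To our knowledge, no earlier algorithm has a fixed exponent below $2$ for non-integer orders, or for kernel regression, on arbitrary data in polylogarithmic dimension.

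\section{Preliminaries}
\begin{definition}[\cite{giraldo,yu}]
Let $K$ be an $n\times n$ positive semidefinite (PSD) matrix with unit diagonal, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A=K/n$. Then
\[
S_\alpha(A)=\frac{1}{1-\alpha}\log\tr(A^\alpha)\quad(\alpha\ne1),\qquad S_1(A)=-\sum_i\lambda_i\log\lambda_i .
\]
The joint entropy of several such kernels is the entropy of their Hadamard (entrywise) product, written with $\circ$. Conditional entropy and mutual information are the usual signed sums of joint entropies.
\end{definition}

The Gaussian kernel matrix of $x_1,\dots,x_n\in\R^d$ has entries $\exp(-\|x_i-x_{i'}\|^2/2\sigma^2)$. Since the points are arbitrary, we rescale so that $\sigma=1$.

We write $[F]=F\T F$ for a Gram matrix and $\odot$ for the columnwise Kronecker product, so that $[F\odot F']=[F]\circ[F']$.

\begin{definition}
An \emph{$(L,b)$-product} is a matrix $K=[F_1]\circ\cdots\circ[F_L]$, given by its factors $F_j\in\R^{b\times n}$.
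\end{definition}

Polynomial kernels and joint kernels of discrete features are examples. The rank can be $n$ already for $b=2$ and $L=\lceil\log_2n\rceil$. The class is closed under principal submatrices and symmetric diagonal scaling.

For a PSD matrix $B$, let $\|x\|_B^2=x\T Bx$. The \emph{effective dimension} of $K$ at ridge $t>0$ is $s_K(t)=\tr\big(K(K+tI)^{-1}\big)$. The diagonal entries of $K(K+tI)^{-1}$ are the \emph{ridge leverage scores}.

Let $\omega(1,2,1)$ be the exponent of multiplying an $m\times m^2$ matrix by an $m^2\times m$ matrix. Throughout, $\gamma$ is a constant with $\omega(1,2,1)/2<\gamma<2$. A matrix product with dimensions $\sqrt n,\sqrt n,n$, in any order, then costs $O(n^\gamma)$. We have $\gamma>3/2$, and the bound $\omega(1,2,1)<3.2517$ of Le Gall and Urrutia \cite{lgu} allows
\[
\gamma=1.626 .
\]
Strassen's algorithm alone allows $\gamma=1.91$. Time means real arithmetic operations, with elementary functions and random sampling at unit cost. Constants and polynomial degrees may depend on $\alpha$ and $\gamma$.

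\section{Approximation Algorithms}
We construct the matrix-vector product first, then the solver, and then the entropy estimator. All proofs are in the Appendix.

\subsection{Matrix-Vector Products}
Algorithm~\ref{alg:prod} sketches the factors once from the left and, independently, once from the right. Each left compression introduces an error that is known explicitly. Its effect on $K$ is that error times the product of the remaining factors. We estimate this effect with the right sketch and subtract it. What is left is a sum of products of two independent errors.

\begin{algorithm}[ht]
\caption{Two-sided sketched product}\label{alg:prod}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Factors $F_1,\dots,F_L$, sketch size $m$, vector $x\in\R^n$.
\STATE Draw independent matrices $G_j,H_j$ with $m$ rows and i.i.d.\ $N(0,1/m)$ entries.
\STATE Let $Y_0=Z_{L+1}=(1,\dots,1)\in\R^{1\times n}$. Compute $Y_j=G_j(Y_{j-1}\odot F_j)$ for $j=1,\dots,L$, and $Z_j=H_j(F_j\odot Z_{j+1})$ for $j=L,\dots,2$.
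\STATE \textbf{Return:} $\tilde Kx$, where
$\tilde K=[Y_L]+\sum_{j=1}^L\big([Y_{j-1}\odot F_j]-[Y_j]\big)\circ[Z_{j+1}]$.
\end{algorithmic}
\end{algorithm}

The matrix $\tilde K$ is never formed. If $Y$ and $Z$ have columns $y_i$ and $z_i$, then
\begin{equation}\label{eq:mm}
\big(([Y]\circ[Z])x\big)_i=y_i\T\big(Y\operatorname{diag}(x)Z\T\big)z_i ,
\end{equation}
and all $n$ of these numbers come from two rectangular matrix multiplications.

\begin{theorem}\label{th:prod}
Let $K$ be an $(L,b)$-product and $m\ge2L$. Then $\E\tilde K=K$, and for all $x,y\in\R^n$,
\begin{equation}\label{eq:var}
\E\big(y\T(\tilde K-K)x\big)^2\le\frac{6L^2}{m^2}\,(x\T Kx)(y\T Ky).
\end{equation}
For $\eta\in(0,1]$ and $m=\lceil3L\sqrt n/\eta\rceil$, Algorithm~\ref{alg:prod} takes time $O(L^3b\,\eta^{-2}n^\gamma)$ and satisfies
\begin{equation}\label{eq:oracle}
\operatorname{Cov}(\tilde Kx)\preceq\frac{\eta^2}{n}(x\T Kx)K,\qquad
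\E\|\tilde Kx-Kx\|^2_{(K+tI)^{-1}}\le\eta^2\|x\|_K^2\quad\text{for all }t>0 .
\end{equation}
\end{theorem}

We call this procedure an \emph{$\eta$-product}.

\begin{remark}
The error along an eigenvector of $K$ scales with the square root of its eigenvalue, however small that eigenvalue is. An ordinary sketch such as $[Y_L]$ has the same scaling, but its variance is of order $1/m$. It would need $m\approx n$ to achieve (\ref{eq:oracle}).
\end{remark}

\subsection{Gaussian Kernels}
Write $P\approx_{\epsilon,\zeta}Q$ if $P\preceq e^\epsilon Q+\zeta I$ and $Q\preceq e^\epsilon P+\zeta I$.

\begin{proposition}\label{th:gauss}
Let $K$ be the Gaussian kernel matrix of any $n$ points in $\R^d$, and let $\epsilon,\zeta\in(0,1)$. For $L=O\big(d^2\epsilon^{-2}\log^3(2nd/\zeta)\big)$, one can construct in time $O(ndL)$ an $(L,2)$-product $K'$ with unit diagonal such that $K'\approx_{\epsilon,\zeta}K$ with probability at least $0.99$.
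\end{proposition}

\begin{remark}
The bound is independent of the diameter of the data. Its logarithmic dependence on $\zeta$ lets us preserve polynomially small eigenvalues to relative accuracy.
\end{remark}

\subsection{Regularized Systems}
An \emph{$\eta$-solver} for a positive definite matrix $B$ is a randomized procedure which, once its random choices are fixed, is a linear map $X$, and which satisfies
\[
\E\|Xg-B^{-1}g\|_B^2\le\eta^2\|g\|_{B^{-1}}^2\qquad\text{for every fixed }g .
\]
Let $A$ be an $(L,b)$-product of trace one and let $t>0$. Put
\[
\Lambda=\log_2(2n+1/t),\qquad R=2^{\lceil\sqrt\Lambda\rceil+2},\qquad t_j=R^jt,
\]
and let $D\ge0$ be the least integer with $t_D\ge1$. The call $\textsc{Build}(A,0)$ in Algorithm~\ref{alg:build} returns a chain of weighted principal submatrices, where level $j$ has ridge $t_j$. Each level is solved by a Chebyshev iteration preconditioned by the next level (Lemma~\ref{lem:two}).

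\begin{algorithm}[ht]
\caption{$\textsc{Build}(K,j)$}\label{alg:build}
\begin{algorithmic}[1]
\STATE If $j=D$, return the chain consisting of $K$ alone.
\STATE Call $\textsc{Build}(K,j+1)$ to obtain a $(1/R)$-solver for $K+t_{j+1}I$.
\STATE Use it to compute overestimates $\hat\ell_i$ of the leverage scores at ridge $t_{j+1}$ (Lemma~\ref{lem:lev}).
\STATE Keep each index $i$ independently with probability $p_i=\min\{1,\,1/R+C\Lambda\hat\ell_i\}$, for a large constant $C$. Let $W$ have the columns $e_i/\sqrt{p_i}$ of the kept indices.
\STATE \textbf{Return:} $K$ and $W$, followed by the chain $\textsc{Build}(W\T KW,j+1)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:solve}
Let $A$ be an $(L,b)$-product of trace one, $t>0$ and $\eta\in(0,1/4]$. Define
\[
\Gamma(t)=n^\gamma+\sup_{u\ge t}\sqrt{u/t}\;s_A(u)^\gamma .
\]
With probability at least $0.99$, Algorithm~\ref{alg:build} yields an $\eta$-solver for $A+tI$ whose construction and each of whose applications take time
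\begin{equation}\label{eq:time}
\Gamma(t)\,(n+1/t)^{o(1)}\poly(L,b,1/\eta).
\end{equation}
\end{theorem}

\begin{corollary}\label{th:gp}
Let $K$ be the Gaussian kernel matrix of any $n$ points in $\R^d$, let $y\in\R^n$, $\lambda\in[1/n,1]$ and $\epsilon\in(0,1)$, and put $x^*=(K+\lambda I)^{-1}y$. In time $n^{\gamma+o(1)}\lambda^{-1/2}\poly(d,1/\epsilon)$ one can compute, with probability at least $0.9$, a vector $x$ with
\[
\|x-x^*\|_{K+\lambda I}\le\epsilon\|x^*\|_{K+\lambda I}
\]
and a $(1\pm\epsilon)$-approximation to $\log\det(I+K/\lambda)$.
\end{corollary}

\begin{remark}
The corollary gives relative approximations to both data-dependent terms of the Gaussian process likelihood, namely $y\T x^*$ and the log-determinant. It also gives the fitted values, since $\|(y-\lambda x)-Kx^*\|\le\epsilon\|y\|$. The effective dimension may be of order $n$.
\end{remark}

\subsection{Entropy of Arbitrary Order}
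For an integer $a\ge1$, let $\psi_a(t)=\tr\big(A^a(A+tI)^{-1}\big)$. Lemma~\ref{lem:psi} estimates $\psi_a(t)$ to relative error with the product and the solver. For non-integer $\alpha$, put $a=\lceil\alpha\rceil$ and $\theta=a-\alpha$. The integral formula for $x^{-\theta}$ gives
\begin{equation}\label{eq:int}
T_\tau:=\tr\big(A^a(A+\tau I)^{-\theta}\big)=\frac{\sin\pi\theta}{\pi}\int_0^\infty v^{-\theta}\psi_a(\tau+v)\,dv ,
\end{equation}
and $T_\tau$ increases to $\tr(A^\alpha)$ as $\tau$ decreases to $0$.

\begin{algorithm}[ht]
\caption{Matrix-based R\'enyi's entropy estimation}\label{alg:ent}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An $(L,b)$-product $A$ of trace one, order $\alpha$, working accuracy $\epsilon$.
\STATE If $\alpha=1$, return an estimate of $\int_{\epsilon^2/n}^{1/\epsilon}\psi_1(t)\,dt-\log(1/\epsilon)$.
\STATE If $\alpha\ge2$ is an integer, let $\hat T$ estimate $\psi_\alpha(1/\epsilon)/\epsilon$.
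\STATE If $\alpha>1$ is not an integer, let $\hat T$ estimate (\ref{eq:int}) with $\tau=\epsilon^2/n$.
\STATE If $\alpha<1$, let $\hat T$ estimate (\ref{eq:int}) for $\tau=1,\frac12,\frac14,\dots$, stopping once $n(\tau/\epsilon)^\alpha\le\epsilon\hat T$.
\STATE \textbf{Return:} $\frac1{1-\alpha}\log\hat T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Fix $\alpha>0$. Let $A=(K_0\circ K_1)/n$, where $K_0$ is the Gaussian kernel matrix of any $n$ points in $\R^d$ and $K_1$ is an $(L,b)$-product with unit diagonal. Either factor may be the all-ones matrix. For $\epsilon,\delta\in(0,1/2)$, one can compute $\tilde S$ with $|\tilde S-S_\alpha(A)|\le\epsilon$, with probability at least $1-\delta$, in time
\[
n^{\max\{\gamma,\;1/(2\alpha)\}+o(1)}\poly(d,L,b,1/\epsilon)\log(1/\delta).
\]
\end{theorem}

\begin{remark}
The exponent is below $1.63$ for $\alpha\ge0.31$ and below $2$ for $\alpha>1/4$. Additive error $\epsilon$ implies the relative guarantee of \cite{dong} whenever $S_\alpha(A)\ge1$, and it passes to differences of entropies. The kernels in the theorem are closed under Hadamard products, so the bound also holds for conditional entropy and mutual information.
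\end{remark}

\begin{remark}
Orders below one use the full strength of (\ref{eq:oracle}). There, eigenvalues of size $n^{-1/\alpha}$ can carry a constant fraction of $\tr(A^\alpha)$ while carrying a polynomially small fraction of $\tr(A)$.
\end{remark}

\subsection{Connection with Earlier Methods}
The one-sided sketch $Y_L$ is a chain version of the recursive tensor sketch of Ahle et al.\ \cite{ahle}. Evaluating tensor features by rectangular multiplication, as in (\ref{eq:mm}), is known from multipoint evaluation \cite{nz} and correlation search \cite{kkk}. Corrections that leave only a product of two errors are familiar from doubly robust estimation \cite{rrz}. The new ingredient here is the two-sided telescoping estimator, which lets $m$-dimensional sketches do the work of $m^2$ features.

The solver follows the recursive preconditioning strategy of \cite{ds}, where the threshold $1/4$ also appears, and it uses ridge leverage sampling \cite{mm}. Those methods rely on exact products. With our products, a direct use of the Woodbury identity can amplify the error by a power of the condition number. Lemma~\ref{lem:two} avoids this by updating residuals in one phase and recomputing them in the other.

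\section{Lower Bounds}
Two simple bounds explain features of these results. The first shows that explicit feature maps need quadratic size to achieve (\ref{eq:oracle}). It also shows that the rate in (\ref{eq:var}) is the best possible, up to $\poly(L,b)$, for an estimator of the same rank as ours, which is $O(Lbm^2)$.

\begin{proposition}\label{th:rank}
Let $K=I$, which is a $(\lceil\log_2n\rceil,2)$-product, and let $\tilde K$ be a random matrix of rank at most $r$. If $\tilde K$ satisfies the second inequality in (\ref{eq:oracle}), then $r\ge(1-\eta^2)n$. If $\E\tilde K=K$, then some entry of $\tilde K$ has variance at least $1/r-1/n$.
\end{proposition}

The second, in the spirit of \cite{bis}, shows that the dependence on $\epsilon$ cannot be made polylogarithmic.

\begin{proposition}\label{th:ov}
Assume the Orthogonal Vectors Hypothesis. For all fixed $\alpha,c>0$, no algorithm approximates the entropy $S_\alpha$ of Gaussian kernel matrices to additive error $\epsilon$ in time $n^{2-c}\poly(d,\log(1/\epsilon))$.
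\end{proposition}

\section{Conclusion}
For Gaussian kernels and Hadamard products of low-rank kernels, matrix-based R\'enyi's entropy of every order above $1/4$ can be approximated in less time than it takes to write down the kernel matrix, provided the dimension, the factor sizes and $1/\epsilon$ are at most a small power of $n$. The same holds for kernel regression at constant noise. The results are asymptotic: they use fast matrix multiplication, the polynomial factors are large, and we report no experiments. We do not claim that $\gamma$ is the optimal exponent. Whether orders $\alpha\le1/4$ admit subquadratic algorithms remains open.

\appendix
\section*{Proof of Main Results}

\subsection{Proof of Theorem \ref{th:prod}}
Let $G$ have $m$ rows and i.i.d.\ $N(0,1/m)$ entries, and put $\Delta=G\T G-I$. For a fixed matrix $X$, the variable $\langle X,\Delta\rangle$ is an average of $m$ independent centered Gaussian quadratic forms. Hence
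\begin{equation}\label{eq:delta}
\E\Delta=0,\qquad\E\langle X,\Delta\rangle^2\le\tfrac2m\|X\|_F^2 .
\end{equation}
For vectors $v,w$ in a tensor product, any partial trace of $wv\T$ has Frobenius norm at most $\|v\|\|w\|$, because it is a product of two matrices obtained by reshaping $w$ and $v$. With (\ref{eq:delta}), this gives
\begin{equation}\label{eq:four}
\E\|(G\otimes I)v\|^2=\|v\|^2,\qquad\E\|(G\otimes I)v\|^4\le(1+\tfrac2m)\|v\|^4 .
\end{equation}
Let $\Delta'$ be an independent matrix of the same kind. The covariance of the entries of $\Delta\otimes\Delta'$ is the tensor product of the two covariances, so its norm is at most $4/m^2$. Taking the partial trace over a middle factor, we obtain
\begin{equation}\label{eq:double}
\E\big(w\T(\Delta\otimes I\otimes\Delta')v\big)^2\le\tfrac4{m^2}\|v\|^2\|w\|^2 .
\end{equation}

Let $\Phi=F_1\odot\cdots\odot F_L$, so that $K=\Phi\T\Phi$. Define $P_0=Q_{L+1}=1$ and
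\[
P_j=G_j(P_{j-1}\otimes I_b),\qquad Q_k=H_k(I_b\otimes Q_{k+1}).
\]
Then $Y_j=P_j(F_1\odot\cdots\odot F_j)$ and $Z_k=Q_k(F_k\odot\cdots\odot F_L)$. Put
\begin{align*}
E_j&=[P_j]-[P_{j-1}]\otimes I_b=(P_{j-1}\otimes I_b)\T(G_j\T G_j-I)(P_{j-1}\otimes I_b),\\
E'_k&=[Q_k]-I_b\otimes[Q_{k+1}]=(I_b\otimes Q_{k+1})\T(H_k\T H_k-I)(I_b\otimes Q_{k+1}).
\end{align*}
By definition, $\tilde K=\Phi\T\Omega\Phi$ with $\Omega=[P_L]-\sum_jE_j\otimes[Q_{j+1}]$. Telescoping gives
\[
[P_L]-I=\sum_jE_j\otimes I,\qquad[Q_{j+1}]-I=\sum_{k>j}I\otimes E'_k,
\]
with identities of the appropriate sizes. Therefore
\begin{equation}\label{eq:tele}
I-\Omega=\sum_{j<k}E_j\otimes I\otimes E'_k .
\end{equation}

Let $v=\Phi x$, $w=\Phi y$ and $\xi_{jk}=w\T(E_j\otimes I\otimes E'_k)v$. This variable depends only on $G_1,\dots,G_j$ and $H_k,\dots,H_L$. Averaging it over $G_j$ alone gives zero, and so does averaging it over $H_k$ alone. Thus $\E\tilde K=K$. The $\xi_{jk}$ are also pairwise uncorrelated: if $j>j'$, average $\xi_{jk}\xi_{j'k'}$ over $G_j$, and if $j=j'$ and $k<k'$, average it over $H_k$.

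Let $\Pi=P_{j-1}\otimes I\otimes Q_{k+1}$. It is independent of $G_j$ and $H_k$, and it is a composition of at most $L$ independent maps of the type in (\ref{eq:four}). By (\ref{eq:double}), Cauchy--Schwarz and (\ref{eq:four}),
\[
\E\xi_{jk}^2\le\tfrac4{m^2}\E\big(\|\Pi v\|^2\|\Pi w\|^2\big)\le\tfrac4{m^2}(1+\tfrac2m)^L\|v\|^2\|w\|^2\le\tfrac{4e}{m^2}\|v\|^2\|w\|^2 .
\]
Summing over fewer than $L^2/2$ pairs proves (\ref{eq:var}). For the stated $m$, this is the covariance bound in (\ref{eq:oracle}). Taking its trace against $(K+tI)^{-1}$ and using $s_K(t)\le n$ gives the second bound.

By (\ref{eq:mm}), the work is dominated by $O(L)$ matrix products with dimensions at most $m,bm,n$. Each splits into $O(bL^2/\eta^2)$ products with dimensions $\sqrt n,\sqrt n,n$. \qed

We record one more consequence of (\ref{eq:four}). Let $Q$ be a fixed PSD matrix and $m\ge2L$. Applying (\ref{eq:four}) $L$ times to the vectorization of $\Phi Q^{1/2}$ gives
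\begin{equation}\label{eq:one}
\E\tr(Q[Y_L])=\tr(QK),\qquad\operatorname{Var}\tr(Q[Y_L])\le\tfrac{4L}{m}\tr(QK)^2 .
\end{equation}

\subsection{Proof of Proposition \ref{th:gauss}}
For a finite measure $\mu$ on $\R^d$, let $K_\mu$ have entries $\int e^{\mathrm i\langle\xi,x_i-x_{i'}\rangle}d\mu(\xi)$. This is an integral of Hermitian PSD matrices of norm $n$. We use two facts.
\begin{itemize}
\item[(a)] If $e^{-\epsilon}\nu\le\mu\le e^\epsilon\nu$ on a set whose complement has mass at most $\zeta/n$ under both measures, then $K_\mu\approx_{\epsilon,\zeta}K_\nu$.
\item[(b)] By the Schur product theorem, Hadamard multiplication by a PSD matrix with unit diagonal preserves $\approx_{\epsilon,\zeta}$.
\end{itemize}

Put $h=\log(2nd/\zeta)$, $\rho=C\sqrt h$ and $r=\lceil Ch\rceil$. Let $N$ be the least even integer above $C'dh^3/\epsilon^2$. Here $C$ is a large constant and $C'$ is large in terms of $C$. Draw $\omega_1,\dots,\omega_r$ independently from the centered Gaussian distribution with covariance $I/N$, and define
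\[
k_{\rm grid}(z)=\prod_{c=1}^d\cos^N(z_c/\sqrt N),\qquad k_{\rm far}(z)=\prod_{j=1}^r\cos\langle\omega_j,z\rangle .
\]
Let $K_{\rm grid}$ and $K_{\rm far}$ be the matrices of their values at $z=x_i-x_{i'}$, and set $K'=K_{\rm grid}\circ K_{\rm far}$. Each cosine factor is a Gram matrix of unit vectors in $\R^2$. Thus $K'$ is a $(dN+r,2)$-product with unit diagonal. We compare it with $K$ in three steps, writing $k(z)=e^{-\|z\|^2/2}$.

\emph{Step 1.} We have $K_{\rm grid}=K_\mu$, where under $\mu$ the coordinates are independent sums of $N$ random signs divided by $\sqrt N$. Let $\nu$ put mass $(2/\sqrt N)^d\varphi(\xi)$ on each $\xi\in(2/\sqrt N)\mathbb Z^d$, where $\varphi$ is the standard normal density. By Stirling's formula, the ratio of the two masses at each lattice point of $[-\rho,\rho]^d$ is $\exp(O(d\rho^4/N))$. Outside this cube, both measures have mass $O(de^{-(\rho-1)^2/2})$, by Hoeffding's inequality and the Gaussian tail bound. By (a) and (b), $K'\approx_{\epsilon,\zeta}K_\nu\circ K_{\rm far}$.

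\emph{Step 2.} By Poisson summation, the kernel of $K_\nu$ is
\[
k_\nu(z)=\sum_{v\in\pi\sqrt N\mathbb Z^d}k(z+v).
\]
If $\|z\|_\infty\le\pi\sqrt N/2$, then $0\le k_\nu(z)-k(z)\le(1+3e^{-N})^d-1$. By periodicity, $0\le k_\nu-k\le2$ everywhere. For every other $z$ we have $\|z\|^2\ge N$, and hence
\[
\E\,k_{\rm far}(z)^2=\Big(\frac{1+e^{-2\|z\|^2/N}}2\Big)^r\le0.6^r .
\]
Thus $\E\|(K_\nu-K)\circ K_{\rm far}\|_F^2=O\big(n^2(d^2e^{-2N}+0.6^r)\big)$. With probability at least $0.995$, this matrix has norm at most $\zeta$.

\emph{Step 3.} The matrix $K\circ K_{\rm far}$ is the average of $K_{N(w,I)}$ over the $2^r$ vectors $w=\sum_j\pm\omega_j$. By Markov's inequality, with probability at least $0.995$ all of them satisfy
\[
\|w\|\le\sum_j\|\omega_j\|\le200r\sqrt{d/N}\le\frac{\epsilon}{2\rho}.
\]
The density ratio of $N(w,I)$ to $N(0,I)$ is $\exp(\langle w,\xi\rangle-\|w\|^2/2)$. It lies in $[e^{-\epsilon},e^\epsilon]$ on the slab $|\langle w,\xi\rangle|\le\rho\|w\|$, whose complement has mass at most $2e^{-(\rho-1)^2/2}$ under both measures. By (a), $K\circ K_{\rm far}\approx_{\epsilon,\zeta}K$.

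Together the steps give $K'\approx_{2\epsilon,O(\zeta)}K$. Rescaling $\epsilon$ and $\zeta$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{th:solve}}
\begin{lemma}\label{lem:two}
Let $K=\Phi\T\Phi$ be an $(L,b)$-product, $R\ge4$, $u=Rt$, $B=K+tI$ and $\kappa\ge\|B\|/t$. Let $W$ be a sampling matrix, possibly with no columns, such that
\begin{equation}\label{eq:sample}
W\T W\preceq RI,\qquad\tfrac12(\Phi\Phi\T+uI)\preceq\Phi WW\T\Phi\T+uI\preceq2(\Phi\Phi\T+uI).
\end{equation}
Suppose a $\frac14$-solver for $B'=W\T KW+uI$ is given. Then for each $\eta_0\in(0,\frac14]$ there is an $\eta_0$-solver for $B$ that uses $O\big(\sqrt R\log^2(\kappa R/\eta_0)\big)$ vector operations, calls to the given solver, and $\eta$-products with $K$, where $\eta=(\eta_0/R)^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{The preconditioner.} Define
\[
J=I-WB'^{-1}W\T K,\qquad M=WB'^{-1}W\T+\frac1{3u}JJ\T .
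\]
We claim that
\begin{equation}\label{eq:prec}
\tfrac1{3R}B^{-1}\preceq M\preceq2B^{-1}.
\end{equation}
Let $\mathcal B$ be the matrix of the quadratic form $\|\Phi(x+Wz)\|^2+t\|x\|^2+u\|z\|^2$ in $(x,z)$, and let $M_0=(I\;\;W)\mathcal B^{-1}(I\;\;W)\T$. Then $y\T M_0^{-1}y$ is the minimum of the form subject to $x+Wz=y$. Since $u\|z\|^2\ge t\|Wz\|^2$, this minimum lies between $\frac12y\T By$ and $y\T By$. Hence $B^{-1}\preceq M_0\preceq2B^{-1}$. Block inversion gives $M_0=WB'^{-1}W\T+J\Sigma^{-1}J\T$, where
\[
\Sigma=B-KWB'^{-1}W\T K=tI+u\,\Phi\T(\Phi WW\T\Phi\T+uI)^{-1}\Phi .
\]
By (\ref{eq:sample}), $tI\preceq\Sigma\preceq3uI$. So $M\preceq M_0\preceq3RM$, which proves (\ref{eq:prec}).

\emph{Conventions.} Every call uses fresh randomness. For a random vector, $|x|_B$ denotes $(\E\|x\|_B^2)^{1/2}$. This is a norm, and by conditioning, the guarantees of products and solvers hold in it for random inputs. Assume $\eta\le1/5$. Since $W\T BW\preceq B'$,
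\begin{equation}\label{eq:contr}
|Wz|_B\le|z|_{B'},\qquad|W\T y|_{B'^{-1}}\le|y|_{B^{-1}},\qquad|Kx|_{B^{-1}}\le|x|_B .
\end{equation}
In particular $|Jx|_B\le2|x|_B$. We also have $|y/(3u)|_B\le\kappa|y|_{B^{-1}}$.

Fix $g$ with $\|g\|_{B^{-1}}=1$, and let $k=\lceil\log_2(\kappa/\eta)\rceil$. We compute $Mg$ with error $O(\eta)$ in two phases of $k$ steps. Below, $X'$ denotes a call to the given solver and $\tilde K$ an $\eta$-product.

\emph{Phase 1: updated residuals.} Start with $g_0=g$ and $z_0=0$, and iterate
\[
r_i=W\T g_i-uz_i,\qquad\delta_i=X'r_i,\qquad z_{i+1}=z_i+\delta_i,\qquad g_{i+1}=g_i-\tilde KW\delta_i .
\]
Let $f_i=(\tilde K-K)W\delta_i$. Then $|f_i|_{B^{-1}}\le\eta|\delta_i|_{B'}\le\frac54\eta|r_i|_{B'^{-1}}$. Since $r_{i+1}=r_i-B'\delta_i-W\T f_i$,
\[
|r_{i+1}|_{B'^{-1}}\le(\tfrac14+\tfrac54\eta)|r_i|_{B'^{-1}},\qquad\text{so}\qquad|r_i|_{B'^{-1}}\le2^{-i}.
\]
The product errors amount to a perturbation of the input. Indeed, $g'=g-\sum_{i<k}f_i$ satisfies $|g'-g|_{B^{-1}}\le\frac52\eta$, and we have exactly $g_k=g'-KWz_k$ and $r_k=W\T g'-B'z_k$. With $c=WB'^{-1}r_k$, these identities become
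\begin{equation}\label{eq:ph1}
Wz_k=WB'^{-1}W\T g'-c,\qquad g_k=J\T g'+Kc,\qquad|c|_B\le\eta/\kappa .
\end{equation}
Put $v=g_k/(3u)$. Then $|v|_B=O(\kappa)$ and $|JKc/(3u)|_B\le2\eta$. Since $JJ\T/(3u)\preceq2B^{-1}$, (\ref{eq:ph1}) also gives $|Jv|_B=O(1)$.

\emph{Phase 2: recomputed residuals.} We have $Jv=v-Ww^*$ with $w^*=B'^{-1}W\T Kv$. Start with $w_0=0$ and iterate
\[
w_{i+1}=w_i+X'\big(W\T\tilde K(v-Ww_i)-uw_i\big).
\]
Let $a_i=|w^*-w_i|_{B'}$. The argument of $X'$ equals $B'(w^*-w_i)+W\T f'_i$, where the product error satisfies
\[
|f'_i|_{B^{-1}}\le\eta|v-Ww_i|_B\le\eta(|Jv|_B+a_i).
\]
Hence
\[
a_{i+1}\le\tfrac14a_i+\tfrac54|f'_i|_{B^{-1}}\le\tfrac12a_i+O(\eta).
\]
As $a_0\le|v|_B=O(\kappa)$, we get $a_k=O(\eta)$. Output $\hat x=Wz_k+v-Ww_k$. By (\ref{eq:ph1}),
\[
\hat x-Mg=M(g'-g)-c+\frac{JKc}{3u}+W(w^*-w_k),
\]
and each term is $O(\eta)$ in $|\cdot|_B$.

\emph{The outer iteration.} By (\ref{eq:prec}), $MB$ is self-adjoint in the $B$ inner product with spectrum in $[\frac1{3R},2]$. The Chebyshev construction gives a polynomial $p$ of degree $q=O(\sqrt R\log(1/\eta_0))$ with $|1-xp(x)|\le\eta_0/2$ on this interval. Therefore $\|p(MB)Mg-B^{-1}g\|_B\le\eta_0/2$. Since $|p|\le6R$ there, its coefficients in the Chebyshev basis of the interval are $O(R)$.

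Let $\Theta$ be the affine image of $MB$ obtained by mapping the interval to $[-1,1]$. One $\eta$-product followed by the two phases applies $\Theta$ to $x$ with error $O(\eta)|x|_B$. Run the recurrence $y_1=\Theta y_0$, $y_{i+1}=2\Theta y_i-y_{i-1}$ in this way, starting from $y_0=\hat x$. An error made $j$ steps earlier is multiplied by the degree-$j$ Chebyshev polynomial of the second kind in $\Theta$, which has norm at most $j+1$. If $q^2\eta$ is small enough, induction shows that each $y_i$ has norm $O(1)$ and error $O(q^2\eta)$. Thus $p(MB)Mg$ is obtained with error $O(Rq^3\eta)$.

Take $\eta$ to be a small constant multiple of $\eta_0/(Rq^3)$. All steps are linear once the random choices are fixed, so this is an $\eta_0$-solver.
\end{proof}

The next lemma shows that solver errors can only increase the estimated leverage scores. No coordinatewise accuracy is therefore needed.

\begin{lemma}\label{lem:lev}
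Let $K$ be an $n\times n$ $(L,b)$-product with leverage scores $\ell_i$ at ridge $u$, and suppose an $\eta$-solver for $K+uI$ is given. With $O(L\log(2n/\delta))$ calls to it and $n\poly(L,b)\log(2n/\delta)$ further time, one can compute $\hat\ell_i\ge0$ such that $\hat\ell_i\ge\ell_i$ for all $i$ with probability at least $1-\delta$, and
\[
\E\sum_i\hat\ell_i=O(\log(2n/\delta))\,\big(s_K(u)+\eta^2n\big).
\]
\end{lemma}

\begin{proof}
Put $B=K+uI$ and fix the random choices of the solver, giving a matrix $X$. Completing the square shows that, for every $f$,
\[
\tfrac1u\|e_i-f\|_K^2+\|f\|^2=\ell_i+\tfrac1u\|f-B^{-1}Ke_i\|_B^2 .
\]
With $f=e_i-uX\T e_i$ this reads
\[
\ell'_i:=u\|X\T e_i\|_K^2+\|(I-uX)\T e_i\|^2=\ell_i+u\|(X\T-B^{-1})e_i\|_B^2\ge\ell_i .
\]
Since $uI\preceq B$, the total excess $\sum_i(\ell_i'-\ell_i)$ is at most $\|B^{1/2}(X-B^{-1})B^{1/2}\|_F^2$. Applying the solver guarantee to the columns of $B^{1/2}$ bounds its expectation by $\eta^2n$.

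Draw an independent sketch $Y_L$ with $m=32L$ and a standard Gaussian vector $g$. Applying the same $X$ to $g$ and to the rows of $Y_L$ gives $u\|Y_LX\T e_i\|^2$ and $((I-uX)g)_i^2$ for all $i$. Given $X$, these are unbiased estimates of the two terms of $\ell'_i$. Each is at least half its mean with probability at least $0.4$; for the first, use (\ref{eq:one}) and Chebyshev's inequality. Let $\hat\ell_i$ be twice their sum over $O(\log(2n/\delta))$ independent repetitions.
\end{proof}

\begin{proof}[Proof of the theorem]
We have $D\le\lceil\sqrt\Lambda\rceil$, so the recursion tree has fewer than $2^{D+1}\le R$ nodes. Write $s=s_A$. Each node $(K,j)$ has $K=\Phi\T\Phi$, where $\Phi$ consists of rescaled columns of the feature matrix $\Phi_A$ of $A$.

\emph{Correctness.} Condition on $\hat\ell_i\ge\ell_i$ at a node, and put $u=t_{j+1}$. The columns $v_i$ of $(\Phi\Phi\T+uI)^{-1/2}\Phi$ satisfy $\|v_i\|^2=\ell_i$ and $\sum_iv_iv_i\T\preceq I$. They span at most $n$ dimensions. The sampling error $\sum_i(\mathbf 1_{i\text{ kept}}/p_i-1)v_iv_i\T$ has summand norms and matrix variance at most $1/(C\Lambda)$. By the matrix Bernstein inequality \cite{tropp}, its norm exceeds $1/2$ with probability at most $2n\exp(-C\Lambda/10)$. Since also $p_i\ge1/R$, condition (\ref{eq:sample}) holds with high probability.

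Choose the constants so that this event and the event of Lemma~\ref{lem:lev} each fail with probability at most $1/(500R)$ per node. When all samplings succeed, induction gives
\[
\Phi\Phi\T+vI\preceq2^j(\Phi_A\Phi_A\T+vI)\qquad(v\ge t_j)
\]
at depth $j$. Hence $\|K\|\le2^j(1+t_j)$, and Lemma~\ref{lem:two} applies with $\log\kappa=O(\Lambda)$. At depth $D$ we have $\|K\|\le Rt_D$, so (\ref{eq:sample}) holds with an empty $W$. Applying Lemma~\ref{lem:two} upward along a chain, with accuracy $1/4$ below the top level, gives a solver of any desired accuracy at the top.

\emph{Sample sizes.} Each sampling is conditionally unbiased for $\Phi\Phi\T$, and $P\mapsto\tr(P(P+uI)^{-1})$ is concave on PSD matrices. So $\E s_K(u)\le s(u)$ at every node. Apply Markov's inequality to $s_K(u)$ and to $\sum_i\hat\ell_i$, and a Chernoff bound to the number of kept indices, each with failure probability $1/(500R)$. Lemma~\ref{lem:lev} is used with $\eta=1/R$, so consecutive sizes in every chain satisfy
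\[
n_{j+1}\le O(\Lambda^2)\Big(R^2\big(s(t_{j+1})+1\big)+n_j/R\Big).
\]
The five events at all nodes hold together with probability at least $0.99$. For a chain starting at depth $i$, unrolling gives
\[
n_j\le(2\Lambda)^{O(D)}\Big(nR^{-(j-i)}+R^2\sum_{k=i+1}^j\big(s(t_k)+1\big)R^{-(j-k)}\Big).
\]

\emph{Running time.} One solve on this chain makes at most
\[
(2\Lambda)^{O(D+1)}R^{(j-i+1)/2}\log^2(1/\eta)
\]
products at level $j$. Each costs $(n_j+1)^\gamma\poly(R,L,b,1/\eta)$. Since $\gamma>1/2$,
\[
R^{(j-i)/2}R^{-\gamma(j-i)}\le1,\qquad R^{(j-i)/2}R^{-\gamma(j-k)}\le R^{k/2}=\sqrt{t_k/t}.
\]
Thus the cost of a solve is at most
\[
(2\Lambda)^{O(D+1)}\poly(R,L,b,1/\eta)\Big(n^\gamma+\sum_{k=1}^D\sqrt{t_k/t}\,\big(s(t_k)+1\big)^\gamma\Big).
\]
If $D\ge1$, then $t<1$ and $t_k\le R$, and $s(1)\ge1/2$ implies $t^{-1/2}=O(\Gamma(t))$. The last bracket is therefore at most $R^{O(1)}\Gamma(t)$. The construction makes $O(RL\Lambda)$ solves of accuracy $1/R$. Finally, $(2\Lambda)^{O(D+1)}R^{O(1)}=(n+1/t)^{o(1)}$.
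\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{lemma}\label{lem:psi}
Let $A$ be an $(L,b)$-product of trace one and $a\ge1$ a fixed integer. With probability at least $0.9$, one can estimate $\psi_a(t)$ within a factor $1\pm O(\eta)$ in time (\ref{eq:time}).
\end{lemma}

\begin{proof}
Write $a=2k+e$ with $e\in\{0,1\}$. Let $B=A+tI$ and $m_0=\lceil4L/\eta^2\rceil$. If $e=0$, let $U_0\in\R^{n\times m_0}$ have i.i.d.\ $N(0,1/m_0)$ entries. If $e=1$, let $U_0=Y_L\T$ with sketch size $m_0$. In both cases $\E U_0U_0\T=A^e$. By (\ref{eq:delta}) or (\ref{eq:one}), $\|B^{-1/2}A^kU_0\|_F^2$ has mean $\psi_a(t)$ and standard deviation at most $\eta\psi_a(t)$.

Compute $U_i=\tilde AU_{i-1}$ for $i=1,\dots,k$ with fresh $\eta$-products, and put $\Sigma_i=\E U_iU_i\T$. By (\ref{eq:oracle}),
\[
\Sigma_i\preceq A\Sigma_{i-1}A+\frac{\eta^2}n\tr(A\Sigma_{i-1})A .
\]
We claim that, whenever $f\ge0$ and $xf(x)$ is nondecreasing,
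\begin{equation}\label{eq:mom}
\tr(f(A)\Sigma_i)\le(1+\eta^2)^i\tr\big(f(A)A^{e+2i}\big).
\end{equation}
This is clear for $i=0$. For the induction step, apply the hypothesis to the functions $x^2f(x)$ and $x$. Then use Chebyshev's sum inequality, which gives
\[
\tr(A^{e+2i-1})\tr(Af(A))\le n\tr\big(f(A)A^{e+2i}\big).
\]
Since $\E(U_k\mid U_0)=A^kU_0$, inequality (\ref{eq:mom}) with $f(x)=1/(x+t)$ yields
\[
\E\|B^{-1/2}(U_k-A^kU_0)\|_F^2\le\big((1+\eta^2)^k-1\big)\psi_a(t).
\]

Output $\tr(U_k\T XU_k)$, where $X$ is an independent $\eta$-solver for $B$. Given $U_k$, Cauchy--Schwarz bounds the expected distance of the output from $\|B^{-1/2}U_k\|_F^2$ by $\eta\|B^{-1/2}U_k\|_F^2$. Applying Markov's inequality to the three errors finishes the proof.
\end{proof}

\begin{proof}[Proof of the theorem]
It suffices to obtain error $O(\epsilon\log(n/\epsilon))$ for small $\epsilon$ with probability $0.9$. We can then rescale $\epsilon$ and take the median of $O(\log(1/\delta))$ runs. Throughout, a run that exceeds its time bound is stopped and counted as a failure.

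\emph{Reduction to a product.} Replace $K_0$ by the matrix of Proposition~\ref{th:gauss}, with $\zeta=(\epsilon/n)^C$ and $C$ large in terms of $\alpha$. By fact (b) in its proof, the resulting trace-one matrix satisfies $A'\approx_{\epsilon,\zeta}A$. The ordered eigenvalues therefore obey $\lambda_i'\le e^\epsilon\lambda_i+\zeta$, and the same with the roles exchanged. In particular,
\[
(\lambda_i')^\alpha\le e^{2\alpha\epsilon}\lambda_i^\alpha+(4\zeta/\epsilon)^\alpha ,
\]
and symmetrically. As both power sums are at least $\min\{1,n^{1-\alpha}\}$, the entropy changes by $O(\epsilon)$ for $\alpha\ne1$. For $\alpha=1$, the spectra are within $O(\epsilon)$ in $\ell_1$ distance, and the standard continuity bound for Shannon entropy gives a change of $O(\epsilon\log(n/\epsilon))$. So we may assume that $A$ is an $(L,b)$-product.

\emph{Quadrature.} The function $\psi_a(t)$ is decreasing and $t\psi_a(t)$ is increasing. For $t\ge1/\epsilon$, we have $t\psi_a(t)=(1\pm\epsilon)\tr(A^a)$. Estimates on a grid of ratio $1+\epsilon$ in $[\tau,1/\epsilon]$ therefore determine $\psi_a$ on $[\tau,\infty)$ within $1\pm O(\epsilon)$. Since the integrands are positive, the integrals in Algorithm~\ref{alg:ent} are obtained within the same factor. Each grid value is a median of $O(\log(n/\epsilon))$ runs of Lemma~\ref{lem:psi}, so that all are correct with probability $0.99$. This also establishes accuracy for integers $\alpha\ge2$.

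\emph{Order one.} With $\tau=\epsilon^2/n$,
\[
\int_\tau^{1/\epsilon}\psi_1(t)\,dt=\sum_i\lambda_i\log\frac{\lambda_i+1/\epsilon}{\lambda_i+\tau}=\log\frac1\epsilon+S_1(A)\pm(\epsilon+n\tau).
\]
The integral is $O(\log(n/\epsilon))$, so the total error is $O(\epsilon\log(n/\epsilon))$.

\emph{Non-integer orders.} Let $T=\tr(A^\alpha)$. For $\lambda\ge0$,
\[
0\le\lambda^\alpha-\lambda^a(\lambda+\tau)^{-\theta}\le\lambda^\alpha\frac\tau{\lambda+\tau}\le\epsilon\lambda^\alpha+(\tau/\epsilon)^\alpha .
\]
Consequently
\begin{equation}\label{eq:trunc}
0\le T-T_\tau\le\epsilon T+n(\tau/\epsilon)^\alpha .
\end{equation}
For $\alpha>1$ and $\tau=\epsilon^2/n$, the right side is at most $2\epsilon T$, because $T\ge n^{1-\alpha}$. For $\alpha<1$, the stopping rule and $\hat T\le2T$ make it at most $3\epsilon T$. In both cases $\hat T=(1\pm O(\epsilon))T$.

\emph{Running time.} Put $\beta=\min\{\alpha,1\}$ and $\nu=4n/\epsilon^2$, and take $\tau=\epsilon^2/n$ when $\alpha\ge1$. We claim that every $\tau$ used satisfies
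\begin{equation}\label{eq:decay}
s_A(u)\le\nu(\tau/u)^\beta\quad(u>0),\qquad1/\tau\le\nu^{1/\beta}.
\end{equation}
For $\alpha\ge1$, this follows from $s_A(u)\le1/u$. For $\alpha<1$, (\ref{eq:trunc}) shows that the loop stops at the latest when $n(\tau/\epsilon)^\alpha\le\epsilon T/2$, since then $\hat T\ge T/2$. Every visited $\tau$ thus has $n(2\tau/\epsilon)^\alpha>\epsilon T/2$, which implies $T\le\nu\tau^\alpha$. Now (\ref{eq:decay}) follows from $\lambda/(\lambda+u)\le(\lambda/u)^\alpha$ and $T\ge1$.

Let $u\ge t\ge\tau$. If $u\le1$, then (\ref{eq:decay}) gives
\[
\sqrt{u/t}\,s_A(u)^\gamma\le\nu^\gamma(u/\tau)^{1/2-\beta\gamma}\le\nu^{\max\{\gamma,\,1/(2\beta)\}} .
\]
If $u>1$, the left side is at most $\tau^{-1/2}\le\nu^{1/(2\beta)}$. Hence $\Gamma(t)\le2\nu^{\max\{\gamma,1/(2\alpha)\}}$ at each of the $O(\epsilon^{-1}\log^2(n/\epsilon))$ ridges used. Lemma~\ref{lem:psi} gives the stated time.
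\end{proof}

\subsection{Proof of Corollary \ref{th:gp}}
Apply Proposition~\ref{th:gauss} with $\zeta=\epsilon\lambda/n$. Then $K'+\lambda I$ and $K+\lambda I$ agree within a factor $e^{2\epsilon}$ in the PSD order, so the two exact solutions differ by $O(\epsilon)\|x^*\|_{K+\lambda I}$ in that norm. By concavity of the logarithm, the two log-determinants agree up to a factor $e^\epsilon$ and an additive $\epsilon$. Both are at least $\log2$.

Let $A=K'/n$ and $t=\lambda/n$. From $s_A(u)\le\min\{n,1/u\}$ we get $\Gamma(u)\le2n^\gamma\lambda^{-1/2}$ for all $u\ge t$. Theorem~\ref{th:solve} and Markov's inequality give $x$. Lemma~\ref{lem:psi} and the quadrature above estimate
\[
\log\det(I+A/t)=\int_t^\infty\psi_1(u)\,\frac{du}u
\]
to relative error $O(\epsilon)$. Rescale $\epsilon$. \qed

\subsection{Proof of Proposition \ref{th:rank}}
A matrix of rank at most $r$ satisfies $\|\tilde K-I\|_F^2\ge n-r$. Summing (\ref{eq:oracle}) over $x=e_1,\dots,e_n$ and letting $t\to0$ bounds the expectation of the left side by $\eta^2n$. If $\tilde K$ is unbiased, then $\E\|\tilde K\|_F^2\ge\E(\tr\tilde K)^2/r\ge n^2/r$. The variances of the $n^2$ entries therefore sum to at least $n^2/r-n$. \qed

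\subsection{Proof of Proposition \ref{th:ov}}
Karthik C.~S. and Manurangsi \cite{km} proved that, under the hypothesis, for every $c>0$ there is a $C$ such that the minimum Hamming distance among $n$ points of $\{0,1\}^d$, with $d=(\log n)^C$, cannot be computed in time $O(n^{2-c})$.

Duplicates can be found by sorting, so suppose the minimum distance is $h\ge1$. Choose the bandwidth so that $K_{ii'}=n^{-3\|x_i-x_{i'}\|^2}$, and put $E=K-I$. Then $\tr E=0$ and $\|E\|\le n^{-2}$. Taylor expansion gives, for every fixed $\alpha>0$,
\[
\log n-S_\alpha(K/n)=(1+o(1))\frac{\alpha}{2n}\|E\|_F^2,\qquad2n^{-6h}\le\|E\|_F^2\le n^{2-6h}.
\]
The ranges for different $h$ are separated by a factor of at least $n^4$. An estimate with $\epsilon=n^{-6d-3}$ therefore determines $h$, while $\log(1/\epsilon)=O(d\log n)$. \qed

\end{document}
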